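# A short proof of convergence of the method of moments for discretized nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meziat, Roubíček and Patiño approximate the finite-element Young-measure relaxation of a scalar variational problem, coercive and polynomial in the gradient, by semidefinite programs of increasing order $\kappa$. Their convergence proof rests on Putinar's Positivstellensatz and semidefinite duality. We prove their theorem without either tool and without any representation theorem for moments. As in their setting, the mesh is fixed and the ball defining the programs must be large enough to carry an optimal Young measure; we show that this condition is also necessary. An explicit formula turns each feasible point of the semidefinite program into an admissible atomic Young measure, and a count of repeated indices shows that the cost changes by $O(1/\kappa)$. The lower-order term need not be convex.

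**Key Words.** Young measures, method of moments, semidefinite programming, Bernstein polynomials.

**AMS Subject Classification:** 49J45, 65K10, 90C22, 44A60.

## 1 INTRODUCTION

When an integral functional is not convex in the gradient, its minimizing sequences may oscillate and its infimum need not be attained. Young measures record these oscillations and lead to a relaxed problem, see [18]. This problem can be discretized directly, cf. [2, 5]. If the nonlinearity is polynomial, the measures enter only through finitely many moments. Meziat, Roubíček and Patiño [15] combined this fact with Lasserre's hierarchy [14] to treat

$$(\mathscr P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\varphi_1(x,\nabla u(x))+\varphi_0(x,u(x))\,\mathrm dx,\\ \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\mathrm D}.\end{cases}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded polyhedral Lipschitz domain, $p=2k$ with an integer $k\ge 1$, and $\varphi_1(x,\cdot)$ is a polynomial of degree $2k$. Both integrands are Carathéodory functions, and

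$$c_1|s|^p\le\varphi_1(x,s)\le c_2(1+|s|^p),\tag{1.1a}$$

$$|\varphi_0(x,u)|\le a(x)+c_3|u|^q,\tag{1.1b}$$

with $c_1,c_2,c_3>0$, $a\in L^1(\Omega)$ and $1<q<\infty$. Their main theorem, [15, Proposition 3.8], concerns semidefinite programs built on a fixed mesh and a sufficiently large ball. It says that these programs are solvable, that their values increase to the value of the discretized relaxed problem, and that a solution consisting of true moments solves that problem. Related hierarchies compute convex and polyconvex envelopes, see [9, 13].

The proof in [15] takes a supporting hyperplane of a convex envelope, applies Putinar's theorem [17] on the ball, and reads off a feasible point of the dual program. It assumes at the end that $\varphi_0(x,\cdot)$ is convex. Most of the difficulty lies inside Putinar's theorem. The most elementary proof of that theorem known to us is Averkov's [1], which builds on [3, 20]. For a ball, it derives Handelman's theorem from Pólya's, and it uses a penalty polynomial of high degree to extend positivity from the ball to a surrounding polytope. One can instead pass to an infinite moment sequence and represent it by the spectral theorem, cf. [17, 19]. A third route, through the Christoffel–Darboux kernel, gives the rate $O(\kappa^{-2})$ for minimizing a polynomial over a ball [21].

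All these routes characterize positivity, or moments, *on the ball*. Our observation is that the theorem needs less. The relaxed problem admits measures on all of $\mathbb R^n$ and prescribes only their barycenters. It therefore suffices to find a measure, supported anywhere, whose barycenter is exact and whose other moments are nearly right. Such a measure can be written down at each finite order $\kappa$. The convergence proof then needs no positivity theorem, penalty polynomial, convex envelope, dual program or limiting moment sequence. It also yields an error bound and a nearly optimal Young measure.

The ingredients have a long history. Applying a positive functional to Bernstein polynomials is the classical approach to Hausdorff's moment problem, see Hildebrandt [10]. Our count of repeated indices is the comparison of sampling with and without replacement used by Diaconis and Freedman [7]. Identity (3.6) is a variant of [1, formula (2)], and the bound in Lemma 3.1 is standard, cf. [11]. In optimization, Bernstein polynomials and multinomial laws are used in [6, 16], approximate representing measures on the sphere are constructed in [8], and rates for moment problems on the simplex are deduced from Pólya's theorem in [12]. What we contribute is the observation above and the resulting proof.

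Section 2 states the discretized relaxed problem. Section 3 contains the semidefinite programs and the proof. The Appendix proves two background facts that [15] takes from relaxation theory: optimal generalized Young functionals are Young measures, and a suitable ball exists whenever the relaxed problem is solvable. It also identifies the limit when the ball is too small.

## 2 THE DISCRETIZED RELAXED PROBLEM

Fix a triangulation $\mathcal T_d$ of $\Omega$ with mesh parameter $d>0$. Let $U_d$ be the finite-dimensional affine space of continuous, element-wise affine functions equal to $u_{\mathrm D}$ on $\partial\Omega$. We assume that $U_d\neq\emptyset$. Because boundary values are fixed, a subset of $U_d$ with bounded gradients is bounded.

Let $\Pi_r$ denote the polynomials on $\mathbb R^n$ of degree at most $r$, and write $s^\iota=s_1^{\iota_1}\cdots s_n^{\iota_n}$. For $S\in\mathcal T_d$ and $u\in U_d$, put

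$$\varphi_S(s):=\int_S\varphi_1(x,s)\,\mathrm dx=\sum_{|\iota|\le2k}c_{S,\iota}s^\iota,\qquad F(u):=\int_\Omega\varphi_0(x,u(x))\,\mathrm dx.$$

By (1.1b) and dominated convergence, $F$ is continuous on $U_d$.

An element-wise constant $L^p$-Young measure is a family $\nu=(\nu_S)_{S\in\mathcal T_d}$ in $\mathcal P_p$, the set of probability measures on $\mathbb R^n$ with finite $p$-th moment. The discretized relaxed problem is

$$(\mathscr{RP}_d)\qquad\begin{cases}\text{Minimize}&\displaystyle\bar\Phi(u,\nu):=\sum_{S\in\mathcal T_d}\int\varphi_S\,\mathrm d\nu_S+F(u),\\ \text{subject to}&\displaystyle u\in U_d,\quad\nu_S\in\mathcal P_p,\quad\int s\,\nu_S(\mathrm ds)=\nabla u|_S\quad\text{for all }S.\end{cases}$$

This is $(\mathscr{RP}_{H_k,d})$ of [15]. There, Young measures with the same moments up to order $2k$ are identified, which affects neither the cost nor the constraints.

The method uses a ball $B_\varrho=\{|s|\le\varrho\}$. Its radius $\varrho=\varrho_d>0$ is taken in [15] so large that the ball carries the optimal measures. We use this standing hypothesis in the following form:

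$$(\mathscr{RP}_d)\text{ has a solution }(u,\nu)\text{ with every }\nu_S\text{ supported in }B_\varrho.\tag{2.1}$$

By Proposition A.2, (2.1) holds for all large $\varrho$ whenever $(\mathscr{RP}_d)$ has a solution, in particular when $\varphi_0(x,\cdot)$ is convex. By Proposition A.3, it cannot be weakened.

## 3 METHOD OF MOMENTS, CONVERGENCE

### 3.1 A single element

Put $w(s):=\varrho^2-|s|^2$ and let $\kappa\ge1$. A vector $m=(m_\iota)_{|\iota|\le2\kappa}$ defines a linear functional $L$ on $\Pi_{2\kappa}$ by $L(s^\iota)=m_\iota$. Let $M_\kappa$ be the closed set of those $m$ for which

$$L(1)=1,\qquad L(f^2)\ge0\ \ (f\in\Pi_\kappa),\qquad L(wf^2)\ge0\ \ (f\in\Pi_{\kappa-1}).\tag{3.1}$$

With $e_1,\dots,e_n$ the unit vectors, these are the constraints of [15], namely $m_0=1$ and

$$\mathbb H_\kappa(m):=(m_{\alpha+\beta})_{|\alpha|,|\beta|\le\kappa}\succeq0,\qquad \mathbb L_\kappa(m):=\Big(\varrho^2m_{\alpha+\beta}-\sum_{i=1}^n m_{\alpha+\beta+2e_i}\Big)_{|\alpha|,|\beta|\le\kappa-1}\succeq0.$$

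Let $Q_r$ be the set of finite sums of polynomials $w^jf^2$ with $j\ge0$ and $j+\deg f\le r$. Clearly $Q_rQ_{r'}\subset Q_{r+r'}$. According to the parity of $j$, each such polynomial is either a square or $w$ times a square, and it has degree at most $2r$. Hence

$$L\ge0\ \text{ on }Q_\kappa\qquad\text{whenever }m\in M_\kappa.\tag{3.2}$$

**Lemma 3.1.** *If $m\in M_\kappa$, then $|m_\iota|\le\varrho^{|\iota|}$ for all $|\iota|\le2\kappa$.*

*Proof.* For $|\alpha|<\kappa$, (3.1) gives $L(s_i^2s^{2\alpha})\le L(|s|^2s^{2\alpha})\le\varrho^2L(s^{2\alpha})$. By induction, $0\le m_{2\alpha}\le\varrho^{2|\alpha|}$ for $|\alpha|\le\kappa$. Now write $\iota=\alpha+\beta$ with $|\alpha|,|\beta|\le\kappa$. Since $\mathbb H_\kappa(m)\succeq0$, we have $m_\iota^2\le m_{2\alpha}m_{2\beta}\le\varrho^{2|\iota|}$. $\square$

The next lemma takes the place of Putinar's theorem.

**Lemma 3.2.** *For every $m\in M_\kappa$ there is a finitely supported probability measure $\mu$ on $B_{n\varrho}$ such that*

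$$\Big|\int s^\iota\,\mu(\mathrm ds)-m_\iota\Big|\le\frac{|\iota|(|\iota|-1)}{\kappa}\,(n\varrho)^{|\iota|}\qquad\text{for all }|\iota|\le2\kappa.\tag{3.3}$$

*In particular, the barycenter of $\mu$ is exactly $(m_{e_1},\dots,m_{e_n})$.*

*Proof.* Put $R:=n\varrho$ and $V:=\{\pm Re_1,\dots,\pm Re_n\}$. To the points of $V$ attach the affine functions

$$\lambda_{\pm Re_i}(s):=\frac{\varrho\pm s_i}{2R}.\tag{3.4}$$

They satisfy

$$\sum_{v\in V}\lambda_v(s)=1,\qquad\sum_{v\in V}\lambda_v(s)\,v=s.\tag{3.5}$$

They also belong to $Q_1$, because

$$2\varrho(\varrho\pm s_i)=|s\pm\varrho e_i|^2+w(s).\tag{3.6}$$

A product of $\kappa$ of them therefore lies in $Q_\kappa$. So the numbers

$$\pi(v^1,\dots,v^\kappa):=L(\lambda_{v^1}\cdots\lambda_{v^\kappa}),\qquad v^1,\dots,v^\kappa\in V,$$

are nonnegative by (3.2), and their sum is $L(1)=1$ by (3.5). Let $(X^1,\dots,X^\kappa)$ be a random element of $V^\kappa$ with law $\pi$. Define $\mu$ as the law of the average $(X^1+\dots+X^\kappa)/\kappa$.

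The case $\iota=0$ is trivial. Otherwise write $s^\iota=s_{i_1}\cdots s_{i_r}$ with $r=|\iota|$, and expand:

$$\int s^\iota\,\mu(\mathrm ds)=\frac1{\kappa^r}\sum_{j_1,\dots,j_r=1}^{\kappa}\mathbb E\big[X^{j_1}_{i_1}\cdots X^{j_r}_{i_r}\big].\tag{3.7}$$

If $j_1,\dots,j_r$ are distinct, the sum over $V^\kappa$ defining the expectation factorizes inside $L$. By (3.5),

$$\mathbb E\big[X^{j_1}_{i_1}\cdots X^{j_r}_{i_r}\big]=L\bigg(\Big(\sum_{v\in V}\lambda_v\Big)^{\kappa-r}\prod_{t=1}^r\Big(\sum_{v\in V}v_{i_t}\lambda_v\Big)\bigg)=L(s_{i_1}\cdots s_{i_r})=m_\iota.$$

Any two given indices coincide in a fraction $1/\kappa$ of the tuples $(j_1,\dots,j_r)$. Hence the tuples with a repetition form a fraction at most $\binom r2/\kappa$ of all tuples. For each of them the expectation has modulus at most $R^r$, so by Lemma 3.1 it differs from $m_\iota$ by at most $2R^r$. Thus (3.7) differs from $m_\iota$ by at most $r(r-1)R^r/\kappa$. $\square$

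### 3.2 The whole mesh

For $\kappa\ge k$, the problem in terms of moments is

$$(\mathscr{MP}_{d,\kappa})\qquad\begin{cases}\text{Minimize}&\displaystyle\hat\Phi(u,m):=\sum_{S\in\mathcal T_d}\sum_{|\iota|\le2k}c_{S,\iota}m_{S,\iota}+F(u),\\ \text{subject to}&u\in U_d,\quad m_S\in M_\kappa,\quad(m_{S,e_1},\dots,m_{S,e_n})=\nabla u|_S\quad\text{for all }S.\end{cases}$$

Our coefficients $c_{S,\iota}$ include the volume $|S|$. This factor is not displayed in [15], but it is needed for $\hat\Phi$ to represent the integral.

We can now prove [15, Proposition 3.8], with the estimate (3.8) added.

**Proposition 3.3.** *Let $d>0$, and let (1.1) and (2.1) hold. Then:*

(i) *$(\mathscr{MP}_{d,\kappa})$ has a solution for every $\kappa\ge k$.*

(ii) *$\min(\mathscr{MP}_{d,\kappa})\nearrow\min(\mathscr{RP}_d)$ as $\kappa\to\infty$. More precisely,*

$$0\le\min(\mathscr{RP}_d)-\min(\mathscr{MP}_{d,\kappa})\le\frac C\kappa,\qquad C:=\sum_{S\in\mathcal T_d}\sum_{|\iota|\le2k}|c_{S,\iota}|\,|\iota|(|\iota|-1)(n\varrho)^{|\iota|}.\tag{3.8}$$

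(iii) *Let $(u^*,m^*)$ solve $(\mathscr{MP}_{d,\kappa})$. Suppose that the $m^*_{S,\iota}$ with $|\iota|\le2k$ are the moments of an element-wise constant Young measure $\eta^*$ or, more generally, of some $\eta^*\in P_d^*Y_H^p(\Omega;\mathbb R^n)$, see Section A.1. Then $(u^*,\eta^*)$ solves $(\mathscr{RP}_d)$.*

*Proof.* (i) Integration against a probability measure on $B_\varrho$ satisfies (3.1). The moments of the solution in (2.1) therefore give a feasible point of $(\mathscr{MP}_{d,\kappa})$ with cost $\min(\mathscr{RP}_d)$. The feasible set is closed. It is also bounded, since Lemma 3.1 bounds $m$, hence $\nabla u$, hence $u$. So the continuous function $\hat\Phi$ attains its minimum, and this minimum is at most $\min(\mathscr{RP}_d)$.

(ii) Discarding the moments of order above $2\kappa$ maps feasible points of $(\mathscr{MP}_{d,\kappa+1})$ to feasible points of $(\mathscr{MP}_{d,\kappa})$ with the same cost. Hence the minima are nondecreasing in $\kappa$.

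Let $(u^*,m^*)$ solve $(\mathscr{MP}_{d,\kappa})$, and let $\mu_S$ be the measure that Lemma 3.2 assigns to $m^*_S$. Its barycenter is $\nabla u^*|_S$, so $(u^*,\mu)$ is admissible for $(\mathscr{RP}_d)$. By (3.3),

$$\min(\mathscr{RP}_d)\le\bar\Phi(u^*,\mu)\le\hat\Phi(u^*,m^*)+\frac C\kappa=\min(\mathscr{MP}_{d,\kappa})+\frac C\kappa.\tag{3.9}$$

(iii) If $\eta^*$ is a Young measure, then $(u^*,\eta^*)$ is admissible for $(\mathscr{RP}_d)$ and has cost $\hat\Phi(u^*,m^*)\le\min(\mathscr{RP}_d)$. So it is optimal. In the more general case, the same inequality and Lemma A.1 show that $\eta^*$ is represented by a Young measure. $\square$

### 3.3 Remarks

**Remark 3.4.** By (3.8) and (3.9), the explicit pair $(u^*,\mu)$ is admissible for $(\mathscr{RP}_d)$ and optimal up to $C/\kappa$, whether or not $m^*$ consists of true moments. The constant depends on $\varrho_d$. We do not claim that the rate is sharp, cf. [21].

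**Remark 3.5.** Allowing $\mu$ to leave $B_\varrho$ is what makes the construction possible. Indeed, (3.5) with $\lambda_v\ge0$ on $B_\varrho$ forces the convex hull of $V$ to contain $B_\varrho$. For $n\ge2$, no finite subset of $B_\varrho$ has this property.

## APPENDIX: GENERALIZED YOUNG FUNCTIONALS AND THE RADIUS

The proof of Proposition 3.3(i) and (ii) uses nothing from this Appendix. Here we need one textbook fact, which combines Prokhorov's theorem, uniform integrability and Fatou's lemma for weak convergence, see [4].

**(C)** *Let $p>1$, and let $\mu_j$ be probability measures on $\mathbb R^n$ with bounded $p$-th moments. Then a subsequence converges weakly to some $\mu\in\mathcal P_p$. Along it, the barycenters converge to that of $\mu$, and $\int h\,\mathrm d\mu\le\liminf_j\int h\,\mathrm d\mu_j$ for every continuous $h\ge0$.*

### A.1 Absence of concentration

The space $H=H_k$ of [15] consists of integrands $h(x,s)=\sum_{|\iota|\le2k}h_\iota(x)s^\iota$ with suitably integrable coefficients. It contains all those with element-wise constant coefficients. The set $Y^p_H(\Omega;\mathbb R^n)$ is the weak\* closure in $H^*$ of the functionals $h\mapsto\int_\Omega h(x,y(x))\,\mathrm dx$, where $y\in L^p(\Omega;\mathbb R^n)$. The projector $P_d$ replaces each coefficient $h_\iota$ by its element-wise means.

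Thus any $\eta=P_d^*\tilde\eta$ with $\tilde\eta\in Y^p_H(\Omega;\mathbb R^n)$ has the form

$$\langle\eta,h\rangle=\sum_{S\in\mathcal T_d}\sum_{|\iota|\le2k}m_{S,\iota}\int_Sh_\iota\,\mathrm dx,\qquad m_{S,\iota}:=\frac{\langle\tilde\eta,\chi_S\otimes s^\iota\rangle}{|S|},$$

where $\chi_S$ is the indicator function of $S$. The numbers $m_{S,\iota}$ are the moments of $\eta$, and they determine it. The following is a special case of the nonconcentration results in [18].

**Lemma A.1.** *Let $u\in U_d$, and let $\eta\in P_d^*Y^p_H(\Omega;\mathbb R^n)$ have moments $m$ with $(m_{S,e_i})_{i=1}^n=\nabla u|_S$ for all $S$. If $\hat\Phi(u,m)\le\inf(\mathscr{RP}_d)$, then $\eta$ is represented by an element-wise constant $L^p$-Young measure.*

*Proof.* Only finitely many moments are involved, so there is a sequence $y_j\in L^p(\Omega;\mathbb R^n)$ with $|S|^{-1}\int_Sy_j^\iota\,\mathrm dx\to m_{S,\iota}$ for all $S$ and $|\iota|\le2k$. Apply (C) to the distributions of $y_j$ under normalized Lebesgue measure on each $S$. We obtain measures $\nu_S$ such that $(u,\nu)$ is admissible. Moreover, the linear functional on $\Pi_{2k}$ given by

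$$D_S(s^\iota):=m_{S,\iota}-\int s^\iota\,\nu_S(\mathrm ds)$$

is nonnegative on nonnegative polynomials, and $D_S(1)=0$.

Since $\sum_SD_S(\varphi_S)=\hat\Phi(u,m)-\bar\Phi(u,\nu)\le0$, every $D_S(\varphi_S)$ vanishes. By (1.1a), each $h\in\Pi_{2k}$ satisfies $K(1+\varphi_S)\pm h\ge0$ for some constant $K$. Therefore $D_S(h)=0$, and $\nu$ has the moments $m$. $\square$

### A.2 Choice of the radius

**Proposition A.2.** *Let (1.1) hold and $U_d\ne\emptyset$.*

(i) *$(\mathscr{RP}_d)$ has a solution if $\varphi_0(x,\cdot)$ is convex, or $\varphi_0$ is bounded below, or $q<p$.*

(ii) *In any solution of $(\mathscr{RP}_d)$, all measures have compact support. Hence, if a solution exists, (2.1) holds for all sufficiently large $\varrho$.*

*Proof.* For $b\in\mathbb R^n$, let $\psi_S(b)$ be the infimum of $\int\varphi_S\,\mathrm d\mu$ over all $\mu\in\mathcal P_p$ with barycenter $b$. It is attained, by (1.1a) and (C). Mixing measures shows that $\psi_S$ is convex. Jensen's inequality and the choice $\mu=\delta_b$ give

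$$c_1|S|\,|b|^p\le\psi_S(b)\le\varphi_S(b).$$

In particular $\psi_S$ is finite, hence continuous. An admissible pair $(u,\nu)$ is optimal exactly when each $\nu_S$ attains $\psi_S(\nabla u|_S)$ and $u$ minimizes

$$G(u):=\sum_S\psi_S(\nabla u|_S)+F(u)\quad\text{on }U_d.$$

(i) In each of the three cases, $F(u)\ge-K(1+\|u\|_\infty^r)$ on $U_d$ for some $K$ and some $1\le r<p$. In the convex case this holds because $F$ has an affine minorant. Hence the continuous function $G$ is coercive and attains its minimum.

(ii) Let $(u,\nu)$ be a solution, and let $A_S$ be an affine function supporting $\psi_S$ at $\nabla u|_S$. Then $\varphi_S-A_S\ge0$ and $\int(\varphi_S-A_S)\,\mathrm d\nu_S=0$. So $\nu_S$ is supported in $\{\varphi_S=A_S\}$, which is compact by (1.1a). $\square$

Solvability does not follow from (1.1) alone. If the mesh has an interior node and $\varphi_0=-|u|^q$ with $q>p$, then $\inf(\mathscr{RP}_d)=-\infty$.

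Finally, let $(\mathscr{RP}_d^\varrho)$ denote $(\mathscr{RP}_d)$ with all measures required to be supported in $B_\varrho$. Lemma 3.2 also identifies the limit when (2.1) is not assumed.

**Proposition A.3.** *Let (1.1) hold, and suppose that some $u\in U_d$ satisfies $|\nabla u|\le\varrho$. Then $(\mathscr{RP}^\varrho_d)$ and all $(\mathscr{MP}_{d,\kappa})$, $\kappa\ge k$, have solutions, and*

$$\min(\mathscr{MP}_{d,\kappa})\nearrow\min(\mathscr{RP}^\varrho_d).$$

*If there is no such $u$, then every $(\mathscr{MP}_{d,\kappa})$ is infeasible. Consequently, (2.1) is necessary for the programs to be solvable with values tending to $\inf(\mathscr{RP}_d)$.*

*Proof.* A feasible point of $(\mathscr{MP}_{d,\kappa})$ satisfies

$$\big|\nabla u|_S\big|^2=\sum_im_{S,e_i}^2\le\sum_im_{S,2e_i}\le\varrho^2,$$

which proves the infeasibility claim.

If $|\nabla u|\le\varrho$ for some $u\in U_d$, Dirac measures show that $(\mathscr{RP}_d^\varrho)$ is feasible. As in the proof of Proposition 3.3, each $(\mathscr{MP}_{d,\kappa})$ then has a solution $(u^\kappa,m^\kappa)$, and the minima increase to some $\ell\le\inf(\mathscr{RP}_d^\varrho)$.

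The measures that Lemma 3.2 assigns to $m^\kappa_S$ all live on the compact set $B_{n\varrho}$. Along a subsequence they converge weakly to probability measures $\nu_S$, and $u^\kappa\to\bar u\in U_d$. By (3.3), $m^\kappa_{S,\iota}\to\int s^\iota\,\nu_S(\mathrm ds)$ for every fixed $\iota$. Hence $(\bar u,\nu)$ is admissible for $(\mathscr{RP}_d)$ and has cost $\ell$.

Since $w|s|^{2j-2}\in Q_j$, (3.2) and induction give $L(|s|^{2j})\le\varrho^{2j}$ for $1\le j\le\kappa$, where $L$ is the functional of $m_S^\kappa$. In the limit, $\int|s|^{2j}\,\mathrm d\nu_S\le\varrho^{2j}$ for every $j$, so $\nu_S$ is supported in $B_\varrho$. Thus $(\bar u,\nu)$ solves $(\mathscr{RP}^\varrho_d)$. If $\ell=\inf(\mathscr{RP}_d)$, it also solves $(\mathscr{RP}_d)$, which is (2.1). $\square$
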